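# The exact threshold for collective behavior under infection-triggered pinning control on sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedback pinning control of a dynamical network in which an individual is steered towards a common target exactly while it is infected. The disease is the Markovian SIS process with infection rate $\lambda$ and unit recovery rate, and no mean-field closure is made. The results are expressed through one function $g(\lambda)$, defined by the epidemic on a half-line. It is positive if and only if $\lambda$ exceeds the one-dimensional critical value $\lambda_c\approx1.649$. On every large connected network, let the gains be a sufficiently large constant times the degrees. Then, with high probability and for as long as the epidemic lasts, a regular target orbit with Lyapunov exponent $\Lambda\in[0,g(\lambda))$ is locally exponentially attracting. The attraction is global under a corresponding QUAD condition. This criterion is exact on the giant components of sparse Erdős–Rényi graphs, and of configuration models with unbounded degrees and positive fractions of nodes of degrees one and two. There, if $\Lambda>g(\lambda)$, the synchronous state is linearly unstable with high probability for all gains bounded by a constant times the degrees. For this class of gains, the synchronization threshold of these networks therefore depends on neither the degree distribution nor the coupling strength. For $\Lambda>0$ it lies between $(1+\sqrt\Lambda)^2$ and $(\sqrt2+\sqrt\Lambda)^2$.

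## 1. Introduction

The contacts of a population carry both diseases and habits. During an outbreak, people who fall ill receive instructions and change their routines, and their neighbors imitate them. Spreading and synchronization, two basic processes on complex networks, then act together. It is natural to ask when an epidemic is able to bring a whole population to a common behavior.

Models of this epidemic synchronization were introduced in [1,2] within heterogeneous mean-field theory, and were carried over to quenched mean-field theory in [3]. Yang, Xu, Feng and Fu [4] added pinning controllers that are driven by the disease. In their first strategy only infected individuals are controlled. This is modeled by giving a fixed set of nodes gains proportional to their infection probabilities. They give sufficient conditions for synchronization, consisting of a spectral bound on the infection rate and a matrix inequality for the gains. In such a model a controlled node is controlled at every moment. In an actual outbreak the infected set moves, and parts of the network remain uncontrolled for random periods.

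Pinning a fixed set of nodes is well understood in terms of eigenvalues [5–7]. For a pinned set that follows a Markov chain, sufficient conditions are known when the switching is slow or fast [8]. An SIS epidemic offers no such separation of time scales, and we want conditions that do not deteriorate with the size of the network.

Probabilistically, the problem concerns a random walk among moving traps [9], with the traps formed by a contact process. The closest estimate known to us is due to van den Berg and Bethuelsen [10, Lemma 2.5]. On bounded-degree graphs satisfying uniform survival estimates, they show that the infection misses a given sequence of space-time points with exponentially small probability, without identifying the optimal rate. It is also known that the epidemic lasts very long on every large connected graph if $\lambda>\lambda_c$ [11,12], and on power-law random graphs for every $\lambda>0$ [13,14].

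This paper determines when infection-triggered pinning works for the exact stochastic epidemic on sparse random networks. The contributions are as follows.

First, we show that for $\lambda>\lambda_c$ large degree-proportional gains contract the synchronization error, until extinction, at any rate below $g(\lambda)$. This holds on every large connected network, with no bound on the degrees and for any initial infected set (Theorems 2 and 3). The main tool compares the infection met along an arbitrary route with the epidemic on a half-line.

Second, we show that one type of finite subtree prevents any better rate for gains at most proportional to the degrees. Even an arbitrary gain at the center of this subtree cannot raise the rate above $2g(\lambda)$ (Theorem 4).

Finally, the two bounds meet on Erdős–Rényi networks and on configuration models, scale-free ones included, with unbounded degrees and nodes of degrees one and two. This gives their exact synchronization threshold for such gains (Theorem 5). It is at least $\lambda_c$ even when the epidemic threshold is zero. Mean-field theory, in contrast, predicts that a large enough gain always suffices once $\lambda>1$ (Example 2).

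Section 2 presents the models and preliminaries. Section 3 analyzes the epidemic and then proves the synchronization results. Section 4 gives two examples, and Section 5 concludes.

**Notations.** $G=(V,E)$ is a finite connected simple graph with $N$ nodes, degrees $k_i$, maximum degree $\Delta$, diameter $D$ and Laplacian $L=(l_{ij})$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\otimes$ is the Kronecker product. Inequalities between vectors are componentwise. We set
$$t_G=(D+\log N)\log\log N .$$
*With high probability* (whp) means with probability tending to one as $N\to\infty$, uniformly over the graphs, gains and initial infected sets allowed in the statement.

## 2. Models and Preliminaries

### 2.1. Mathematical models

#### A. Complex dynamical network model

The behavior $x_i(t)\in\mathbb R^n$ of individual $i$ obeys
$$\dot x_i=f(x_i)-c\sum_{j=1}^N l_{ij}x_j+u_i(t),\qquad i=1,\dots,N,$$
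where $f$ is of class $C^2$, $c>0$ is the coupling strength and $u_i$ is the controller. The target $s(t)$ is a bounded solution of $\dot s=f(s)$. The errors are $e_i=x_i-s$, and $e=(e_1^T,\dots,e_N^T)^T$.

#### B. Stochastic SIS epidemic model

Let $\xi_i(t)=1$ if node $i$ is infected and $\xi_i(t)=0$ otherwise. An infected node recovers at rate $1$ and infects each neighbor at rate $\lambda>0$. This is the contact process. Its extinction time is denoted by $\tau$.

We use the graphical construction [15]. Every node carries a rate-$1$ Poisson process of recovery *marks*, and every directed edge carries a rate-$\lambda$ Poisson process of *arrows*, all independent. An *open path* moves forward in time, may follow arrows, and meets no mark. A node is infected at time $t$ if and only if an open path leads to it from an initially infected node. An event is *decreasing* if it is preserved by adding marks and deleting arrows. By Harris' inequality, decreasing events are positively correlated.

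#### C. Infection-triggered synchronization model

Controlling precisely the infected individuals, with constant gains $d_i\ge0$, gives
$$\dot x_i=f(x_i)-c\sum_{j=1}^N l_{ij}x_j-d_i\,\xi_i(t)\,\big(x_i-s(t)\big). \tag{1}$$

**Remark 1.** The controller in (1) is that of [4], with the infection probability $\rho_i$ replaced by the true state $\xi_i$. In [4] the rate at which a susceptible node is infected also carries an inhibition factor $1-\alpha\rho_i\|e_i\|^2/\|e\|^2$. After the same replacement this factor equals one at every susceptible node, so it does not appear here.

Let $\Phi(t,u)$ be the transition matrix of the linear system
$$\dot y=-\big(cL+\operatorname{diag}(d_i\xi_i(t))\big)y,\qquad y\in\mathbb R^N .$$
Its entries are nonnegative, and $\|\Phi(t,u)\|\le1$. Let $M(t,u)$ be the transition matrix of $\dot v=f'(s(t))v$. The linearization of (1) at $e=0$ has the transition matrix
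$$\Psi(t,u)=\Phi(t,u)\otimes M(t,u),\qquad \|\Psi\|=\|\Phi\|\,\|M\|. \tag{2}$$
Let $X$ be a random walk, independent of the epidemic, that jumps along each edge at rate $c$. The Feynman–Kac formula reads
$$\Phi_{ji}(v,u)=\mathbb E\Big[\exp\Big(-\int_u^v d_{X_t}\xi_{X_t}(t)\,dt\Big)\mathbf 1_{\{X_v=j\}}\ \Big|\ \xi,\ X_u=i\Big]. \tag{3}$$

### 2.2. Preliminaries

**Definition 1.** The function $f$ is *QUAD with constant $a$* if there is a positive definite matrix $P$ such that
$$(x-y)^TP\big(f(x)-f(y)\big)\le a\,(x-y)^TP(x-y)\qquad\text{for all }x,y .$$

**Definition 2.** The target is *regular with exponent $\Lambda$* if $t^{-1}\log\|M(t,0)\|\to\Lambda$ and, for every $\varepsilon>0$, there is $C_\varepsilon\ge1$ with
$$\|M(t,u)\|\le C_\varepsilon e^{\Lambda(t-u)+\varepsilon t},\qquad 0\le u\le t .$$

Equilibria and periodic orbits are regular. By the Oseledets theorem, so is almost every orbit of a compactly supported ergodic invariant measure.

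**Definition 3.** The *half-line process* $\eta_t\subset\{1,2,\dots\}$ is the contact process in which site $1$ is also infected at rate $\lambda$ by an external source. For finite $A$ put
$$q(t,A)=\mathbb P(\eta_t=\emptyset\mid\eta_0=A),\qquad p(t)=q(t,\emptyset),$$
and define
$$g=g(\lambda)=\lim_{t\to\infty}-\frac1t\log p(t).$$

We have $p(t+u)\ge p(t)p(u)$ and $e^{-\lambda t}\le p(t)\le1$. By Fekete's lemma the limit exists, and
$$p(t)\le e^{-gt}\qquad\text{for all }t\ge0. \tag{4}$$

The next lemma collects the known facts that we use. Here $\lambda_c$ is the critical value of the contact process on $\mathbb Z$.

**Lemma 1.**

(a) [16] If $\lambda\le\lambda_c$, the process on $\mathbb Z$ started from one site dies out almost surely.

(b) If $\lambda>\lambda_c$, there is $b\in(0,1)$ with the following properties.

- (b1) [15, Theorem VI.2.27 and Corollary VI.3.22] For large $t$, the process on $\mathbb Z$ started from $(-\infty,0]$ occupies no positive site at time $t$ with probability at most $e^{-bt}$.
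- (b2) [11, Proposition 2.1] On the segment $\{0,\dots,j\}$, an open path from $(0,0)$ reaches $j$ by time $j/b$ with probability at least $b$.
- (b3) [11, Proposition 2.1] For large $j$, the probability that no open path stays in this segment throughout $[0,t]$ is at most $te^{-bj}$.

(c) ([17]; see the proof of [15, Theorem VI.1.33]) Let $\lambda_0\ge2$. Consider the stationary renewal process on $\mathbb Z$ whose gaps exceed $j\ge0$ with probability
$$F_j=\frac{(2j)!}{j!\,(j+1)!}\,(2\lambda_0)^{-j}.$$
Let $h(A)$ be the probability that it has no point in the finite set $A$. Then $\mathcal G_{\lambda_0}h\le0$, where $\mathcal G_{\lambda_0}$ is the generator of the contact process with rate $\lambda_0$ on the finite subsets of $\mathbb Z$.

**Lemma 2.** Let $H$ be an induced path in $G$. Suppose that one open path stays in $H$ during a time interval, and that another runs inside $H$ from one end to the other within that interval. Then, almost surely, they share a space-time point.

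*Proof.* Both move by nearest-neighbor steps, and distinct arrows occur at distinct times. They cannot exchange their order without meeting. ∎

**Lemma 3.** Suppose that each of the adapted events $E_1,E_2,\dots$ has conditional probability at most $\delta$ given the past. Then, with probability at least $1-\delta/\varepsilon$, for every $k$ at most $\varepsilon k$ of the first $k$ events occur.

*Proof.* Dominate the indicators by independent Bernoulli$(\delta)$ variables. Their running averages form a reverse martingale, to which Doob's maximal inequality applies. ∎

## 3. Main Results

By (3), the error decays quickly when the random walk cannot avoid the infection. We first measure how hard the infection is to avoid, and then turn to the controlled network.

### 3.1. Analysis of the infectious disease system

**Theorem 1.** We have $g(\lambda)>0$ if and only if $\lambda>\lambda_c$. The ratio $g(\lambda)/\lambda$ is nondecreasing. Moreover,
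$$g(\lambda)\le(\sqrt\lambda-1)^2\quad(\lambda\ge1),\qquad\qquad g(\lambda)\ge(\sqrt\lambda-\sqrt2)^2\quad(\lambda\ge2).$$

*Proof.* On the positive sites, $\eta$ dominates the process on $\mathbb Z$ started from $(-\infty,0]$. Hence Lemma 1(b1) gives $g>0$ for $\lambda>\lambda_c$.

Let $\lambda\le\lambda_c$, and let $k$ be an integer. For $0\le j<k$, let $E_j$ be the event that no infection sent by the source during $[k-j-1,k-j]$ has a descendant at time $k$. Its probability does not depend on $k$, is at least $e^{-\lambda}$, and tends to one as $j\to\infty$ by Lemma 1(a). Harris' inequality gives $p(k)\ge\prod_{j<k}\mathbb P(E_j)=e^{-o(k)}$, so $g=0$.

For $r\ge1$, the process with infection rate $r\lambda$ and recovery rate $1$ dominates the one with rates $r\lambda$ and $r$. The latter is a time change of the original process. Thus $g(r\lambda)\ge rg(\lambda)$.

The position $\max\eta_t$, with $\max\emptyset=0$, is dominated by the M/M/1 queue with arrival rate $\lambda$ and service rate $1$. For $\lambda\ge1$, the probability that this queue is empty has the classical decay rate $(\sqrt\lambda-1)^2$. This proves the upper bound.

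For the lower bound take $\lambda_0=\sqrt{2\lambda}\in[2,\lambda]$ in Lemma 1(c). We have $F_{j+1}/F_j\le2/\lambda_0$. So, given the renewal process on one side of a site, that site is a renewal point with probability at least $1-2/\lambda_0$. Therefore
$$h(A\cup\{y\})\le(2/\lambda_0)\,h(A)\qquad\text{for }y=\max A+1\text{ and }y=\min A-1.$$
Let $A_t$ be the contact process on $\mathbb Z$ with rate $\lambda$, started from $\{0\}$, in which site $0$ never recovers. Let $\mathcal G$ be its generator. Since $h$ is decreasing, suppressing recoveries and adding infections both lower $\mathcal Gh$. Keeping only the additional infections at the two extreme sites, we get
$$\mathcal Gh\le\mathcal G_{\lambda_0}h-2(\lambda-\lambda_0)(1-2/\lambda_0)h\le-2(\sqrt\lambda-\sqrt2)^2h .$$
The two sides of $A_t$ are independent half-line processes. Hence
$$p(t)^2h(\{0\})\le\mathbb E\,h(A_t)\le h(\{0\})\,e^{-2(\sqrt\lambda-\sqrt2)^2t},$$
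which completes the proof. ∎

Next we compare an arbitrary network with the half-line. Put $\beta=1/(2+2\lambda)$. A *route* on $[u,v]$ is a right-continuous map $\pi:[u,v]\to V$ with finitely many jumps, each along an edge and none at time $v$. Its *weight* is
$$W(\pi)=\beta^{J}\exp\Big(-\lambda\int_u^v\xi_{\pi(t)}(t)\,dt\Big), \tag{5}$$
where $J$ is the number of jumps by which $\pi$ leaves an infected node.

Fix a deterministic route $\pi$ and a simple path $\Gamma$, with $|\Gamma|$ nodes, from a node $z$ to $\pi(v)$. We define simple paths $\Gamma_t$ from $z$ to $\pi(t)$, called *chains*, by loop erasure [18] run backwards in time. Set $\Gamma_v=\Gamma$ and keep the chain constant between the jumps of $\pi$. Suppose that $\pi$ jumps from $x$ to $y$ at time $t$.

- If $x\in\Gamma_t$, then $\Gamma_{t-}$ is the initial part of $\Gamma_t$ ending at $x$.
- Otherwise $\Gamma_{t-}$ is $\Gamma_t$ followed by $x$.

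Read forwards in time, at each jump the chain is either extended or loses only its last node, which is the node that $\pi$ is leaving.

We run an auxiliary epidemic on the chain, healthy at time $u$. It uses the marks on the nodes of $\Gamma_t$ and the arrows along its edges. Nodes join the chain healthy and are forgotten when they leave it. In addition, $z$ is infected whenever a *source clock* rings. This may be any adapted counting process of intensity $\lambda$ that never rings together with a mark or arrow used by the chain. The filtration $(\mathcal F_t)$ is that of the graphical construction, enlarged by an independent Poisson clock of rate $\lambda$. Let $\widetilde W$ be the weight (5) computed from the auxiliary epidemic.

**Lemma 4.** $\ \mathbb E[\widetilde W\mid\mathcal F_u]\le e^{\lambda}\beta^{-|\Gamma|}e^{-g(v-u)}$.

*Proof.* We first show that
$$q(t,A\cup\{x\})\ge\beta\,q(t,A)\qquad\text{for }t\ge1. \tag{6}$$
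Consider the event that a mark occurs at $x$ before time $1$ and before any arrow leaves $x$. It is decreasing, and its probability is at least $\int_0^1e^{-(1+2\lambda)r}dr\ge\beta$. On this event the initial infection at $x$ leaves no descendant. Harris' inequality gives (6).

Number the nodes of the chain $1,2,\dots$ starting from $z$, and let $\zeta_t$ be the set of numbers of its infected nodes. Let $\widetilde W_t$ be the weight accumulated on $[u,t]$, and set
$$Z_t=\widetilde W_t\;q(v+1-t,\zeta_t).$$
While the chain has $j$ nodes, $\zeta$ has the transition rates of the half-line process, except that $j$ does not infect $j+1$. Write $q(\cdot)=q(v+1-t,\cdot)$. By the backward Kolmogorov equation, the drift of $Z$ is
$$\widetilde W_t\,\mathbf 1_{\{j\in\zeta_t\}}\Big(-\lambda q(\zeta_t)-\lambda\big[q(\zeta_t\cup\{j+1\})-q(\zeta_t)\big]\Big)\le0 .$$
When the chain is extended or loses a healthy node, $\zeta$ is unchanged and $\widetilde W_t$ does not increase. When it loses an infected node, $q$ grows by a factor at most $1/\beta$ by (6), while $\widetilde W_t$ is multiplied by $\beta$. So $Z$ is a bounded supermartingale.

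By (4), $Z_u=p(v-u+1)\le e^{-g(v-u)}$. By (6),
$$Z_v\ge\widetilde W\beta^{|\Gamma|}p(1)\ge\widetilde W\beta^{|\Gamma|}e^{-\lambda}.$$
The lemma follows. ∎

The true epidemic has no external source. Its role will be played by a large star or by long segments, a dichotomy also used in [12]. Put $S=D+\Delta$. For $N\ge3$ we have $N\le\Delta^{D+1}$, so $\log N\le S^2$. We define events $\mathcal A(u,v)$ in two cases.

*Case I: $\Delta^2>D$.* Here $\Delta\to\infty$ as $N\to\infty$. Fix a node $z$ of degree $\Delta$. Let $\mathcal A(u,v)$ be the event that $z$ has at least two infected neighbors at all times in $[u,v]$.

*Case II: $\Delta^2\le D$.* Here $D\to\infty$ as $N\to\infty$. Fix a geodesic $\Pi$ with $D+1$ nodes, and put $\ell=\lceil D^{1/4}\rceil$. Let $R_1$ and $R_2$ consist of its first and last $2\ell$ nodes, and split each into two *halves* of $\ell$ consecutive nodes. Let $\mathcal A(u,v)$ be the event that each of the four halves contains, throughout $[u,v]$, an open path that starts at an infected node.

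In both cases $\mathcal A(u,v)$ implies $\mathcal A(u',v')$ whenever $[u',v']\subset[u,v]$.

**Lemma 5.** There is $C_1=C_1(\lambda)$ such that, for every $\varepsilon>0$ and all large $N$,
$$\mathbb E\big[W(X)\mathbf 1_{\mathcal A(u,v)}\big]\le e^{C_1D-(g-\varepsilon)(v-u)}$$
for all $u\le v$ and every starting node of the walk $X$ on $[u,v]$.

*Proof.* Condition on $X=\pi$.

*Case I.* Let $\Gamma$ be a geodesic from $z$ to $\pi(v)$. At time $t$, select the first neighbor $w$ of $z$ that is infected at time $t-$ and is not the second node of $\Gamma_t$. Let the source clock ring at the arrows from $w$ to $z$. When there is no such neighbor, use the independent Poisson clock. The edge $wz$ is not an edge of the chain, so this is a valid source clock.

On $\mathcal A(u,v)$ every ring comes from a truly infected node. The auxiliary epidemic then lies below $\xi$, and $W\le\widetilde W$. Lemma 4 with $|\Gamma|\le D+1$ gives the claim.

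*Case II.* Suppose first that $\pi$ avoids a set $R\in\{R_1,R_2\}$ and ends at distance $r$ from it. Follow a shortest path from $\pi(v)$ to $R$, and continue along $R$ to the far end of the half $H$ that does not contain the arrival point. Call that end $z$, and let $\Gamma$ be the path so obtained, read from $z$. Then $|\Gamma|\le2\ell+r$. Use the independent clock as the source.

Since $\pi$ avoids $R$, every chain $\Gamma_t$ begins with $H$. An auxiliary infection at $\pi(t)$ is thus carried by an open path that has run through $H$ from end to end. On $\mathcal A(u,v)$ this path meets a truly infected path, by Lemma 2. Hence $\pi(t)$ is truly infected, and again $W\le\widetilde W$. Lemma 4 yields
$$\mathbb E\big[W(\pi)\mathbf 1_{\mathcal A(u,v)}\mid\mathcal F_u\big]\le e^\lambda\beta^{-2\ell-r}e^{-g(v-u)}. \tag{7}$$

For a general route, put $t_0=u$. Let $t_{j+1}$ be the first time $t$ such that $\pi$ has visited both $R_1$ and $R_2$ during $[t_j,t]$. Let $\nu$ be the number of these times in $(u,v]$. On $[t_j,t_{j+1})$ the route avoids the set that it enters at time $t_{j+1}$, and it ends at distance one from that set. On the last piece $[t_\nu,v]$ it avoids one of the two sets and ends within distance $D$ of it.

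The weight of $\pi$ is at most the product of the weights of its pieces. Applying (7) successively, with $Q=e^\lambda\beta^{-2\ell-1}$, we obtain
$$\mathbb E\big[W(\pi)\mathbf 1_{\mathcal A(u,v)}\big]\le Q^{\nu+1}\beta^{-D}e^{-g(v-u)} .$$
The distance between $R_1$ and $R_2$ is $D-4\ell+2\ge D/2$, so the walk makes at least $\nu D/2$ jumps. Its number of jumps is dominated by a Poisson variable of mean $c\Delta(v-u)$. Therefore
$$\mathbb E\,Q^\nu\le\exp\big(c\Delta(Q^{2/D}-1)(v-u)\big).$$
Since $\Delta\le D^{1/2}$ and $\log Q=O(D^{1/4})$, we have $c\Delta(Q^{2/D}-1)=O(D^{-1/4})$. This is below $\varepsilon$ for large $N$. ∎

**Lemma 6.** Let $\lambda>\lambda_c$, $T=S^3$ and $u_0=D\sqrt{\log\log N}$. Whp, either $\tau\le u_0$ or $\mathcal A(u_0,T)$ occurs.

*Proof. Case I.* Let $\sigma$ be the first time at which $z$ has at least $\sqrt\Delta$ infected neighbors. From any nonempty state, $z$ is infected within time $D/b$ with probability at least $b$, by Lemma 1(b2). With probability $e^{-1}$ it then has no mark for one time unit. In that case each neighbor independently receives an arrow from $z$ and no mark with probability $e^{-1}(1-e^{-\lambda})$. So each trial of duration $2D/b$ succeeds with probability bounded away from zero. The Markov property gives
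$$\mathbb P(\sigma>u_0,\ \tau>u_0)\to0. \tag{8}$$

Suppose now that a set $U$ of $\lceil\sqrt\Delta\rceil$ neighbors of $z$ is infected at the start of a unit time interval. Except with probability $e^{-\Omega(\sqrt\Delta)}$, at least $\sqrt\Delta/3$ of them have no mark in that interval. These stay infected, and they reinfect $z$ at rate at least $r=\lambda\sqrt\Delta/3$.

Count only these reinfections. The total time for which $z$ is healthy is then dominated by a sum of $1+\mathrm{Poisson}(1)$ independent exponential variables of rate $r$. By the exponential Markov inequality with parameter $r/2$, it exceeds $1/2$ with probability at most $2e^{1-r/4}$. If it does not, each neighbor outside $U$ is infected through $z$ at the end of the interval with probability at least $e^{-1}(1-e^{-\lambda/2})$, conditionally independently.

Thus, except with probability $e^{-\Omega(\sqrt\Delta)}$, the node $z$ has two infected neighbors throughout the interval and at least $\sqrt\Delta$ at its end. Since $T\le8\Delta^6$, a union bound shows that whp this persists for time $T$ after $\sigma$.

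*Case II.* Let $\sigma$ be the first time at which an open path starting from an infected node has run along $\Pi$ from its first node to its last. Two applications of Lemma 1(b2) show that, from any nonempty state, this happens within time $2D/b$ with probability at least $b^2$. So (8) holds again.

Since $T\le8D^3$, Lemma 1(b3) shows that whp each half contains an open path throughout $[0,T]$. If $\sigma\le u_0$, the path that traverses $\Pi$ meets all four of these by Lemma 2. They are therefore infected from time $\sigma$ on. ∎

### 3.2. Synchronization of the network under infection-triggered controllers

#### A. A rate attained on every connected network

**Theorem 2.** Let $\lambda>\lambda_c$ and $\varepsilon>0$. There is $K=K(\lambda,c,\varepsilon)$ with the following property. For every connected network, all gains $d_i\ge Kk_i$ and every initial infected set, whp
$$\|\Phi(t,u)\|\le\exp\big(t_G+\varepsilon t-g(\lambda)(t-u)\big)\qquad\text{for all }0\le u\le t<\tau. \tag{9}$$

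*Proof.* We may assume $\varepsilon<\min(1,g)$. It suffices to prove (9) with $(2+3g)\varepsilon$ in place of $\varepsilon$. Put
$$\kappa=\beta^{-1/\varepsilon},\qquad K=\lambda+c\kappa,\qquad g'=(1-\varepsilon)(g-\varepsilon).$$

*Step 1: from weights to gains.* Given the epidemic, the jumps counted by $J$ have intensity $ck_{X_t}\xi_{X_t}(t)$. Hence
$$Y=\kappa^J\exp\Big(-(\kappa-1)\,c\int_u^vk_{X_t}\xi_{X_t}(t)\,dt\Big)$$
has mean one. Since $d_i\ge\lambda+c\kappa k_i$ and $\beta^{1-\varepsilon}\kappa^\varepsilon\ge1$, we have
$$\exp\Big(-\int_u^vd_{X_t}\xi_{X_t}(t)\,dt\Big)\le W(X)^{1-\varepsilon}\,Y^{\varepsilon}.$$
The norm of $\Phi$ is at most the sum of its entries. By (3), Hölder's inequality and Lemma 5,
$$\mathbb E\big[\|\Phi(v,u)\|\,\mathbf 1_{\mathcal A(u,v)}\big]\le Ne^{C_1D-g'(v-u)}. \tag{10}$$

*Step 2: one time block.* Let $T$ and $u_0$ be as in Lemma 6. There are $O(N^6)$ pairs of integers $0\le u\le v\le T$. By (10) and Markov's inequality, whp every such pair for which $\mathcal A(u,v)$ occurs satisfies
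$$\|\Phi(v,u)\|\le N^8e^{C_1D-g'(v-u)}.$$
Suppose that the conclusion of Lemma 6 holds too. For real $u\le t\le T$ with $t<\tau$, discard from $[u,t]$ the part before $u_0$ and the two fractional end pieces, using $\|\Phi\|\le1$ there. For large $N$,
$$8\log N+C_1D+g'(u_0+2)\le t_G .$$
Consequently, whp,
$$\|\Phi(t,u)\|\le e^{t_G-g'(t-u)}\qquad\text{for all }u\le t\text{ in }[0,T]\text{ with }t<\tau. \tag{11}$$

*Step 3: all times.* Call the block $[jT,(j+1)T]$ *bad* if the analogue of (11) fails in it. Step 2 is uniform in the initial state, so the conditional probability that a block is bad tends to zero uniformly. By Lemma 3, whp for every $k\ge0$ at most $\lfloor\varepsilon(k+1)\rfloor\le2\varepsilon k$ of the first $k+1$ blocks are bad.

Let $u\le t<\tau$ with $kT\le t<(k+1)T$. Multiplying over the blocks, and using $\|\Phi\|\le1$ on the bad ones, we get
$$\log\|\Phi(t,u)\|\le(k+1)t_G-g'(t-u)+2\varepsilon g'kT .$$
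Since $\log N\le S^2$, we have $t_G\le4S^2\log S\le\varepsilon T$ for large $N$. Also $g-g'\le\varepsilon(1+g)$. The right-hand side is therefore at most $t_G+(2+3g)\varepsilon t-g(t-u)$. ∎

**Theorem 3.** Let $\lambda>\lambda_c$ and $\gamma>0$, and assume one of the following:

(a) $f$ is QUAD with constant $a<g(\lambda)-\gamma$;

(b) the target is regular with exponent $\Lambda<g(\lambda)-\gamma$.

Then there is $K$, independent of the network, such that for every connected network, all gains $d_i\ge Kk_i$ and every initial infected set, whp the solutions of (1) satisfy
$$\|e(t)\|\le e^{2t_G-\gamma t}\|e(0)\|\qquad\text{for all }t<\tau. \tag{12}$$
In case (a) this holds for all $e(0)$. In case (b) it holds whenever $\|e(0)\|\le e^{-3t_G}$.

*Proof.* (a) Put $y_i=(e_i^TPe_i)^{1/2}$. By Definition 1 and the Cauchy–Schwarz inequality, the upper right derivative of $y_i$ is at most
$$ay_i-c(Ly)_i-d_i\xi_iy_i .$$
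The comparison principle for cooperative systems gives $y(t)\le e^{at}\Phi(t,0)y(0)$. Apply Theorem 2 with $\varepsilon=g-a-\gamma$. For large $N$, the constants comparing $\|y\|$ with $\|e\|$ are absorbed by the extra factor $e^{t_G}$.

(b) Take $\varepsilon=\min\{\gamma/4,\ (g-\Lambda-\gamma)/2\}$ and $B=C_\varepsilon e^{t_G}$. By (2) and Theorem 2, whp
$$\|\Psi(t,u)\|\le Be^{2\varepsilon u-\gamma(t-u)},\qquad u\le t<\tau .$$
While $\|e\|\le1$, the nonlinear remainder in the error equation is at most $C_f\|e\|^2$, with $C_f$ independent of the network. Let $r=\|e(0)\|\in(0,e^{-3t_G}]$. For large $N$ we have $2Br\le1$ and $8C_fB^2r<\gamma$.

Suppose that $\|e(u)\|\le2Bre^{-\gamma u}$ on $[0,t]$. Variation of constants gives
$$\|e(t)\|\le Bre^{-\gamma t}+4C_fB^3r^2e^{-\gamma t}\int_0^te^{(2\varepsilon-\gamma)u}\,du<2Bre^{-\gamma t}.$$
By continuity this bound holds for all $t<\tau$, and it implies (12). ∎

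**Remark 2.** For $\lambda>\lambda_c$ and any nonempty initial infected set, $\tau$ exceeds $\exp(b'N/\log^2N)$ with probability at least $b'$, for some $b'=b'(\lambda)>0$ [12, Theorem 1.2]. The transient in (12) lasts only $O(t_G)$. This is $O(\log N\log\log N)$ on networks of logarithmic diameter.

#### B. A ceiling on the rate

**Definition 4.** An *$(m,\ell)$-spider* in $G$ consists of a node $o$ of degree at most $2m$ and $m$ disjoint *legs*. Each leg is an induced path of $\ell$ nodes, whose only edge to the rest of $G$ joins its first node to $o$.

If there are many legs, then in each period some leg is likely to stay healthy near its far end. The error survives by passing through $o$ from one such leg to the next.

**Theorem 4.** Let $\lambda,c,K>0$ and $\varepsilon,\delta\in(0,1)$. There are constants $\ell,m_0,C$ with the following property. Suppose that $G$ contains an $(m,\ell)$-spider with $m\ge m_0$, and that $d_i\le Kk_i$ on its legs. Put $\theta=1$ if $d_o\le Kk_o$, and $\theta=2$ otherwise. Then, for every initial infected set, with probability at least $1-\delta$,
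$$\|\Phi(t,0)\|\ge e^{-(\theta g(\lambda)+\varepsilon)t}\qquad\text{for all }t\ge C\log m .$$

*Proof.* It suffices to obtain $8\varepsilon$ in place of $\varepsilon$.

*Step 1: the legs.* Choose $t_1$ with $p(t_1)>e^{-(g+\varepsilon)t_1}$. Then choose $\ell_1\ge1$ such that the half-line process started from $\emptyset$ satisfies
$$\mathbb P\big(\eta_{t_1}=\emptyset,\ \ \eta_t\subset[1,\ell_1]\text{ for all }t\le t_1\big)\ge e^{-(g+\varepsilon)t_1}. \tag{13}$$
Choose an odd $\ell_2$ with $2c\big(1-\cos\frac{\pi}{\ell_2+1}\big)\le\varepsilon$, and set $\ell=\ell_1+\ell_2$. The last $\ell_2$ nodes of a leg form its *tip*.

The *profile* of a leg is the vector $w$ that equals $\sin\frac{\pi i}{\ell_2+1}$ at the $i$-th node of its tip and vanishes elsewhere. Its largest entry is $1$, and $cLw\le\varepsilon w$. Put $\mu=2c+2K$, which bounds $ck_i+d_i$ on the legs. By (3) and the comparison principle,
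$$\begin{aligned}
\Phi(v,u)w&\ge e^{-\mu(v-u)}w&&\text{always},\\
\Phi(v,u)w&\ge e^{-\varepsilon(v-u)}w&&\text{if the tip is healthy on }[u,v].
\end{aligned} \tag{14}$$

*Step 2: good slots.* Let $h\ge4$ be a constant to be chosen, and put
$$j=\Big\lfloor\frac{\log m}{(g+2\varepsilon)t_1}\Big\rfloor,\qquad T=h+jt_1 .$$
Divide time into slots of length $T$. We describe the slot $[0,T]$. A leg is *quiet* if both of the following hold.

- During $[h-1,h]$, each of its nodes has a mark and no arrow points to any of its nodes.
- During $[h,T]$, the process on the leg, started healthy and with $o$ treated as permanently infected, does not reach the tip.

The tip of a quiet leg is healthy on $[h,T]$, whatever happens elsewhere. By (13), a leg is quiet with probability at least $b_0e^{-(g+\varepsilon)jt_1}$, where $b_0=\big(e^{-2\lambda}(1-e^{-1})\big)^\ell$. Different legs are quiet independently. The probability that no leg is quiet is therefore at most $\exp(-b_0e^{\varepsilon jt_1})$, which tends to zero as $m\to\infty$.

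A *window* is an interval $[r,r+1/m]\subset[1,h-1]$ that begins with a mark at $o$ and contains no arrow into $o$. The node $o$ is healthy during a window. Each interval $[2i-1,2i+1]\subset[1,h-1]$ contains a window with probability at least $(1-e^{-1})e^{-2\lambda}$, independently of the others.

Call a slot *good* if it has a quiet leg and a window. Different slots are good independently. Choose first $h$ and then $m_0$ so large that a slot fails to be good with probability at most $\delta\varepsilon/\mu$.

*Step 3: changing legs.* We claim that in a good slot
$$\Phi_{yx}(h,0)\ge b_1m^{-\theta}\qquad\text{for all leg nodes }x,y, \tag{15}$$
with $b_1>0$ independent of $m$ and $G$. We restrict (3) to suitable trajectories. Moving between two nodes of the same leg, in any given time between $1$ and $h$, contributes at least $e^{-\mu h}\min_{0\le r<\ell}c^r/r!$. It remains to pass through $o$, from the first node of one leg to the first node of another or the same leg, during an interval $I\subset[1,h-1]$.

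If $\theta=1$, then $ck_o+d_o\le\mu m$. Take $I=[1,2]$. Let the walk enter $o$ in the first half of $I$ and stay there for a time at most $1/(2m)$. This contributes at least $c^2e^{-2\mu}/(4m)$.

If $\theta=2$, let $I$ be a window. The gain at $o$ is switched off during $I$, and $ck_o\le\mu m$. Making both jumps within $I$ contributes at least $c^2e^{-\mu}/(2m^2)$. This proves (15).

*Step 4: conclusion.* In a good slot, let $w$ be any profile and let $w'$ be the profile of a quiet leg. We have $\log m\le(g+2\varepsilon)(T+t_1)$. So, after increasing $m_0$, (14) and (15) give
$$\Phi(T,0)w\ge b_1m^{-\theta}e^{-\varepsilon T}w'\ge e^{-(\theta g+6\varepsilon)T}w'.$$
In any other slot we keep the current profile and lose at most a factor $e^{-\mu T}$.

By Lemma 3, with probability at least $1-\delta$, for every $k$ at most $\varepsilon k/\mu$ of the first $k$ slots fail to be good. All profiles have the same norm. Hence
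$$\|\Phi(kT,0)\|\ge e^{-(\theta g+7\varepsilon)kT}\qquad\text{for all }k.$$
Finally, $\|\Phi(t,0)\|$ is nonincreasing in $t$ and $T=O(\log m)$. The theorem follows. ∎

#### C. The exact threshold on sparse random networks

For $\Lambda>0$ define
$$\lambda_s(\Lambda)=\inf\{\lambda:\ g(\lambda)>\Lambda\}.$$
By Theorem 1, $g(\lambda)<\Lambda$ for $\lambda<\lambda_s$ and $g(\lambda)>\Lambda$ for $\lambda>\lambda_s$. The same theorem gives
$$\max\big\{\lambda_c,\,(1+\sqrt\Lambda)^2\big\}\le\lambda_s(\Lambda)\le(\sqrt2+\sqrt\Lambda)^2,\qquad\lim_{\Lambda\downarrow0}\lambda_s(\Lambda)=\lambda_c. \tag{16}$$

We consider two random graph models.

- **(ER)** The Erdős–Rényi graph with a fixed mean degree greater than one.
- **(CM)** The configuration model, with loops and repeated edges erased, whose degrees are sampled independently from a law $(p_k)$. We assume that this law has finite mean and unbounded support, that $p_1,p_2>0$, and that $\sum_kk(k-2)p_k>0$.

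Power laws are allowed in (CM). Probabilities now include the choice of the graph, on which the gains and the initial infected set may depend.

**Theorem 5.** Let $G$ be the largest component of (ER) or (CM), and let $c>0$.

(a) Let $\lambda>\lambda_c$ and $\varepsilon>0$. For every sufficiently large fixed $K$, the gains $d_i=Kk_i$ give whp
$$\Big|\frac1t\log\|\Phi(t,0)\|+g(\lambda)\Big|\le\varepsilon\qquad\text{whenever }t_G\log N\le t<\tau .$$

Now let the target be regular with exponent $\Lambda>0$.

(b) If $\lambda>\lambda_s(\Lambda)$, there are $K,\gamma>0$ such that the gains $d_i=Kk_i$ give whp the synchronization estimate (12), for all $\|e(0)\|\le e^{-3t_G}$.

(c) If $\lambda<\lambda_s(\Lambda)$, fix any $K>0$ and any $\gamma\in(0,\Lambda-g(\lambda))$. For all gains $d_i\le Kk_i$, whp the synchronous state is linearly unstable:
$$\|\Psi(t,0)\|\ge e^{\gamma t}\qquad\text{for all }t\ge\log N. \tag{17}$$

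(d) If $2g(\lambda)<\Lambda$, and in particular if $\lambda\le\lambda_c$, then (17) holds whp for each $\gamma\in(0,\Lambda-2g(\lambda))$ as soon as the gains at nodes of degree at most two are bounded independently of $N$. All other gains may be arbitrary.

*Proof.* Both models converge locally in probability to a supercritical branching-process tree $\mathcal T$. The fraction of nodes in the largest component converges in probability to $\mathbb P(|\mathcal T|=\infty)>0$ [19, Chapters 2 and 4]. In (ER) the offspring law is Poisson. In (CM) the root has degree law $(p_k)$, and the other nodes have the size-biased degree law.

Fix $\ell$ and $m$, where in (CM) we require $p_{m+1}>0$. Arbitrarily large $m$ are allowed. Let $\chi$ be the probability that $\mathcal T$ is infinite and its root has degree $m+1$ and is the center of an $(m,\ell)$-spider. Then $\chi>0$. Choose $r$ with $\mathbb P(r\le|\mathcal T|<\infty)<\chi/2$.

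The limiting fraction of nodes that are such centers and lie in components of size at least $r$ is at least $\chi$. The limiting fraction of nodes that lie in components of size at least $r$ other than the largest is below $\chi/2$. Hence $G$ contains an $(m,\ell)$-spider whp.

Apply Theorem 4, in which $\delta$ is arbitrary. For every $\varepsilon>0$, whp
$$\|\Phi(t,0)\|\ge e^{-(\theta g+\varepsilon)t}\qquad\text{for all }t\ge\log N,$$
with $\theta=1$ in (a) and (c), and $\theta=2$ in (d). Together with Theorem 2, this proves (a). Together with (2) and Definition 2, it proves (c) and (d). Part (b) is Theorem 3(b). ∎

## 4. Examples

**Example 1.** Let the nodes be Lorenz systems with the classical parameters. Take a regular target with the commonly reported numerical exponent $\Lambda\approx0.906$. By (16), the threshold lies between $3.8$ and $5.6$. It is the same number for all the networks of Theorem 5 and all coupling strengths. For $\lambda\le2.7$, Theorem 1 gives $2g(\lambda)<\Lambda$. On a sufficiently large such network, even unlimited gains at all nodes of degree at least three then fail to stabilize the target, if the remaining gains stay bounded.

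**Example 2.** Consider the quenched mean-field version of (1) without contact inhibition. Here $\xi_i$ is replaced by a positive solution of
$$\dot\rho_i=-\rho_i+\lambda(1-\rho_i)\sum_{j\sim i}\rho_j .$$
The minimum $r=\min_i\rho_i$ satisfies $\dot r\ge-r+\lambda r(1-r)$ almost everywhere. For $\lambda>1$ this gives $\liminf r(t)\ge1-1/\lambda$. A common gain $d$ therefore yields an asymptotic contraction rate of at least $d(1-1/\lambda)$, which can be made arbitrarily large.

At $\lambda=1.5$, the mean-field model thus synchronizes every QUAD dynamics on every connected network, with a gain independent of the network. But $1.5<\lambda_c$. By Theorem 5(d), on large (ER) and (CM) networks the true epidemic stabilizes no regular target with $\Lambda>0$, for any fixed $d$.

## 5. Conclusions

We have analyzed pinning control driven by the exact SIS epidemic. For $\lambda>\lambda_c$, large degree-proportional gains achieve every contraction rate below $g(\lambda)$ on every large connected network, until the epidemic dies out. On the Erdős–Rényi and configuration networks considered, no gains of that order achieve more. Their synchronization threshold for such gains is therefore determined by the Lyapunov exponent of the target and by the one-dimensional epidemic.

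The instability results are asymptotic. The spiders responsible for them are rare, so networks of moderate size may synchronize below the limiting threshold. The boundary case $\lambda=\lambda_s$ is not decided here. It also remains open whether a single gain common to all nodes attains the rate $g(\lambda)$ when the degrees are unbounded, and what the exact rate is on networks without large spiders, such as lattices.
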